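\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PG}{\textit{PolyGen}\xspace}
\newcommand{\size}{\operatorname{size}}
\newcommand{\Ln}{\operatorname{Ln}}
\newcommand{\Search}{\texttt{Search}}
\newcommand{\Pos}{\mathit{Pos}}
\newcommand{\Neg}{\mathit{Neg}}
\newcommand{\St}{\mathcal S_t}
\newcommand{\Tp}{\mathcal T_{\mathrm{poly}}}
\newcommand{\Up}{\mathcal U_{\mathrm{poly}}}

\title{A Short Proof That \textit{PolyGen} Is an Occam Solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A programming-by-example (PBE) solver generalizes well if the programs it
returns are small. Ji, Xia, Xiong and Hu turned this principle into a solver
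for conditional programs, \PG. Their main theorem says that an
$(\alpha,\beta)$-Occam solver for terms, with $\beta<1/8$, makes \PG an
$(8(\alpha'+1),8\beta')$-Occam solver for all $\alpha'>\alpha$ and
$\beta<\beta'<1/8$. Their proof composes several Occam guarantees and rewrites
the target program three times. In this paper, we give a self-contained proof
that leaves the target as it is. We show that one leaf of the target supplies
each step of both searches in \PG, and that only one call of each search needs
to be examined. The shorter argument also proves more: for every $\beta<1$ and
$0<\eta<1$, the same algorithm is a $(1+2\alpha/(1-\beta),\eta)$-Occam solver.
\end{abstract}

\section{Introduction}

A PBE solver sees finitely many examples of an unknown target program, and its
answer is useful only if it is also right on other inputs. Occam
learning~\cite{BEHW} reduces this requirement to a bound on size: it is enough
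that the answer be polynomial in the size of the target and sublinear in the
number of examples.

Ji, Xia, Xiong and Hu~\cite{JXXH} designed \PG to meet this bound for programs
with nested \texttt{if-then-else} operators. Following synthesis through
unification~\cite{ACR}, \PG first finds terms that together cover the examples,
and then finds conditions that select among them. The main theorem of their
paper~\cite[Theorem~7.9]{JXXH} states that \PG is an Occam solver, with the
parameters quoted in the abstract.

Their proof treats the components of \PG as separate learners. Each learner
needs a target in its own language, so the real target is rewritten over the
synthesized terms, flattened into a decision list, and then repaired to account
for overlapping terms. Composing the resulting bounds multiplies their
exponents, which produces both the factor $8$ and the restriction $\beta<1/8$.

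In this paper, we compare every component directly with the real target. The
three rewritings, the notions of Occam term solver and Occam unifier, the
theorem composing them, and the sample-complexity theorem are then unnecessary.
No result of~\cite{JXXH}, or of any other paper, is assumed. Our contributions
are as follows.
\begin{itemize}
\item We analyze both backtracking searches of \PG with one lemma
(Section~\ref{sec:stun}).
\item We verify its hypothesis for terms by one union bound
(Section~\ref{sec:term}), and for conditions by one explicit clause
(Section~\ref{sec:unifier}).
\item We obtain the main theorem with smaller exponents and for all $\beta<1$
(Theorem~\ref{thm:main}). For the linear-arithmetic instance of~\cite{JXXH},
where $(\alpha,\beta)=(1,0)$, the exponent of the target size falls from more
than $16$ to $3$.
\end{itemize}

\section{Related Work}

\noindent\textbf{The analysis of \PG.}
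The only earlier proof that we know is the one in~\cite{JXXH}; all numbers and
comparisons refer to its arXiv version. The algorithm and the definitions below
come from that paper, and so do several ideas that we keep: the pigeonhole step
(its Lemmas~6.2 and~7.5), the geometric decay of the uncovered examples (its
Theorem~6.3), conjunctions along paths (its Lemma~7.1), and equality tests
between terms (its Theorem~5.7 and Lemma~7.2). Our change is to join the last
two in a single clause about the original target, and to replace the composition
of guarantees by bounds on when the searches stop. We also note that
substituting its Theorems~6.3 and~7.8 into its Theorem~5.7 gives the exponent
$8(\alpha'+2)$. Theorem~\ref{thm:main} below does imply the announced
$8(\alpha'+1)$.

\smallskip
\noindent\textbf{Counting and covering in learning theory.}
The union bound over short hypotheses is the argument of Blumer et
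al.~\cite{BEHW}. The logarithmic bound for greedy weighted set cover is due to
Chv\'atal~\cite{Chv}, and Haussler~\cite{Hau} used greedy covering to learn
short conjunctions. We reprove the few lines of each that we need. Running a
learner on random subsamples to build a small consistent hypothesis is familiar
from boosting~\cite{Sch}, and decision lists are due to Rivest~\cite{Riv}.

\smallskip
\noindent\textbf{Other guarantees for PBE solvers.}
\textit{SynGuar}~\cite{WBKS} decides how many examples to request by bounding
the number of consistent programs during synthesis. That guarantee concerns a
different procedure, and does not bound the output of \PG.

\section{Motivating Example and Approach Overview}

Consider the following target, a tree with three leaves.
\[
p^*(x,y):=\texttt{if }x\ge y\texttt{ then }x\texttt{ else }
(\texttt{if }y\ge 0\texttt{ then }y\texttt{ else }0)
\]
In any set of examples, at least a third reach the same leaf. That leaf helps
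both phases of \PG.

\smallskip
\noindent\textbf{Term solver.}
Terms are learned from random samples. Now and then a whole sample reaches the
popular leaf, and the term learned from it is likely to be short. Short terms
are few, so it is unlikely that one of them fits the sample while covering few
examples.

\smallskip
\noindent\textbf{Unifier.}
A learned term need not occur in the target. Suppose it is the constant $1$.
This term is correct exactly when one of the following clauses holds.
\[
(x\ge y)\wedge(x=1),\qquad
\neg(x\ge y)\wedge(y\ge0)\wedge(y=1),\qquad
\neg(x\ge y)\wedge\neg(y\ge0)\wedge(0=1).
\]
There is one clause per leaf, and none mentions any other learned term. Among
any examples on which the term is correct, the clause of the popular leaf is
true on at least a third.

In both phases, therefore, a small candidate removes a fixed fraction of what
remains. So the searches stop early, and the size limits built into \PG bound
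its output.

\section{Occam Learning}

\subsection{Preliminaries: Programming by Example}

A \emph{domain} consists of a space of programs, given by a grammar with
$N\ge2$ rules, and a space of inputs. A \emph{task} is a sequence of
input-output examples produced by a target program. A program \emph{covers} an
example if it returns the given output on the given input. A \emph{PBE solver}
maps each task to a program covering all its examples.

The size of a program is $\lceil\log_2N\rceil$ times the number of rules in its
derivation. This is the length of a binary encoding, so fewer than $2^{r+1}$
programs have size at most $r$.

\subsection{Occam Solvers}

\begin{definition}[Occam Solver~{\cite[Definition~4.2]{JXXH}}]\label{def:occam}
Let $\alpha\ge1$ and $0\le\beta<1$. A randomized PBE solver $\mathcal S$ is
\emph{$(\alpha,\beta)$-Occam} on a family of domains if there are constants
$\kappa,\gamma>0$ with the following property. For every domain in the family,
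every task $T$ of $n$ examples produced by a target $p^*$, and every
$\epsilon\in(0,\frac12)$,
\[
\Pr\big[\size(\mathcal S(T))>
\kappa\,\size(p^*)^{\alpha}n^{\beta}\ln^{\gamma}(1/\epsilon)\big]\le\epsilon .
\]
\end{definition}

\section{Synthesis Through Unification}\label{sec:stun}

\subsection{Preliminaries: Conditional Domains}

In a \emph{conditional} domain, a program is an \texttt{if-then-else} tree with
\emph{conditions} at its inner nodes and \emph{terms} at its leaves. The domain
is \emph{if-closed} if the test $(t=t')$ is a condition for all terms $t,t'$.
Such a test, an \texttt{if}, and a Boolean connective or constant each cost one
rule in addition to their operands. This accounting is implicit in the proofs
of~\cite{JXXH}, and Appendix~\ref{app:conv} shows that the theorem is false if
equality tests may be arbitrarily large.

Fix a family $\mathcal F_C$ of if-closed conditional domains. \PG is configured
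by constants $c,c_0>0$ and a solver $\St$ that is $(\alpha,\beta)$-Occam on the
term spaces of $\mathcal F_C$. The solver $\St$ returns $\bot$ when no term
fits its examples. Fix also a target $p^*$, a task $T$ of $n\ge1$ examples
produced by $p^*$, and $\epsilon\in(0,\frac12)$. We write
\[
\sigma:=\size(p^*),\qquad \lambda:=\ln(n/\epsilon),\qquad
a:=\frac{\alpha}{1-\beta}\ge1,\qquad \Ln x:=\ln\max(x,2),
\]
so that $\ln2\le\Ln n\le\lambda$. Constants, including those in $O(\cdot)$,
depend only on $c$, $c_0$ and the Occam parameters of $\St$.

For a leaf $v$ of $p^*$, let $t_v$ be its term. For $E\subseteq T$, let $E_v$
be the set of examples in $E$ on which $p^*$ reaches $v$. There are at most
$\sigma$ leaves, so every $E$ has a \emph{heavy leaf}, meaning a leaf $v$ with
$|E_v|\ge|E|/\sigma$.

\subsection{The Common Search}

Both phases of \PG run the same backtracking procedure. A \emph{state} $(E,k)$
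consists of a set of examples and an integer budget. A \emph{generator} $G$,
which may use fresh random bits at every call, proposes a finite list $G(E,k)$
of candidates, each covering some examples. The call $\Search(E,k)$ works as
follows.
\begin{enumerate}
\item If $E=\emptyset$, succeed with the empty set.
\item If $k=0$, or $(E,k)$ was already visited in this top-level call, fail.
\item For each $h\in G(E,k)$, call $\Search(E',k-1)$, where $E'$ is the part of
$E$ not covered by $h$. At the first success, add $h$ to its result and
succeed. If there is none, fail.
\end{enumerate}
A successful call returns at most $k$ candidates that together cover $E$.

\begin{lemma}\label{lem:search}
Let $E_0\subseteq T$, $\rho\ge1$ and $K\ge\rho(1+\Ln n)$. Suppose that for each
nonempty $E\subseteq E_0$ and each $k\ge\rho$, with probability at least
$1-\delta$, some candidate in $G(E,k)$ covers at least $|E|/\rho$ examples of
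$E$. Then $\Search(E_0,K)$ succeeds with probability at least $1-n\delta$.
\end{lemma}

The proofs are collected in Appendix~\ref{app:proofs}.

\section{Term Solver}\label{sec:term}

\subsection{Algorithm}

The term solver $\Tp$~\cite[Algorithm~1]{JXXH} runs in rounds $s=1,2,\dots$. In
round $s$ it takes every pair of positive integers $(k_0,r)$, not tried before,
with $k_0\le cs\Ln n$ and $r\le cs^a$. For each pair it calls $\Search(T,k_0)$,
and it returns the first successful result.

The generator $G(E,k)$ makes $rk^r$ independent trials. A trial draws $r$
examples from $E$, uniformly and independently, and runs $\St$ on them. The
resulting term, if any, is kept when it covers at least $|E|/k$ examples of $E$
and has size at most $cs^\alpha r^\beta$.

\subsection{Properties of $\Tp$}

The number of trials is so large that a single call, in a round
$s=O(\sigma\lambda)$, already succeeds with probability at least $1-\epsilon$.
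This gives the following bound.

\begin{lemma}\label{lem:term}
With probability at least $1-\epsilon$, $\Tp$ returns $O(\sigma\lambda^2)$
terms that together cover $T$, each of size $O((\sigma\lambda)^a)$.
\end{lemma}

\section{Unifier}\label{sec:unifier}

\subsection{Overview}

Given terms $p_1,\dots,p_m$ that together cover $T$, the unifier
$\Up$~\cite[Algorithm~2]{JXXH} returns
\[
\texttt{if }\varphi_1\texttt{ then }p_1\texttt{ else }\cdots\
\texttt{if }\varphi_{m-1}\texttt{ then }p_{m-1}\texttt{ else }p_m .
\]
To find $\varphi_i$, it looks at the examples on which
$\varphi_1,\dots,\varphi_{i-1}$ are all false. Those not covered by $p_i$ form
a set $\Neg$. Those covered by $p_i$ and by no later term form a set $\Pos$. A
solver $\mathcal C$ is then asked for a formula in disjunctive normal form that
is true on $\Pos$ and false on $\Neg$.

\subsection{Condition Synthesis}

A \emph{literal} is a condition or its negation. A \emph{clause} is a set of
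literals, read as their conjunction, and it \emph{covers} the examples on which
it is true.

The solver $\mathcal C$~\cite[Algorithms~3--5]{JXXH} also runs in rounds
$s=1,2,\dots$. In round $s$ it takes every pair of positive integers
$(k_0,s')$, not tried before, with $k_0\le c_0s$ and $s'\le s$. For each pair
it calls $\Search(\Pos,k_0)$, and it returns the disjunction of the first
successful result. Its generator $G(E,k)$ is deterministic and has three steps.
\begin{enumerate}
\item \emph{Collect.} Start with a pool holding only the empty clause. Process
in turn each literal $l$ whose condition has size at most $s'$. For every $d$
in the pool, add $d\cup\{l\}$ if it covers at least $|E|/k$ examples of $E$.
Before the next literal, delete each clause that has a proper superset in the
pool covering the same examples of $E$.
\item \emph{Simplify.} For each $d$ in the final pool that is false on all of
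$\Neg$, choose a subset of $d$ greedily. Start with $R=\Neg$. While
$R\ne\emptyset$, choose the literal of $d$ that is false on the most examples
of $R$ per unit of size, and remove those examples from $R$.
\item \emph{Filter.} Propose the simplified clauses of size at most
$c_0s\Ln(|E|+|\Neg|)$.
\end{enumerate}

To analyze $\mathcal C$ on the task for a term $p$, we give each leaf $v$ of
$p^*$ the clause
\begin{equation}\label{eq:guard}
g_v:=\{\text{the literals asserted along the path from the root to }v\}
\cup\{(t_v=p)\}.
\end{equation}
It is true on an example of $T$ exactly when the example reaches $v$ and $p$
covers it. The clause of a heavy leaf lets us apply Lemma~\ref{lem:search}
again.

\begin{lemma}\label{lem:cond}
Let $\Pos,\Neg\subseteq T$, and let $p$ be a term that covers all of $\Pos$ and
none of $\Neg$. Then $\mathcal C$ returns a formula of size
$O((\sigma\lambda+\size(p))^2\lambda)$ that is true on $\Pos$ and false on
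$\Neg$.
\end{lemma}

Multiplying the number of terms by the size of one branch gives the main
theorem. Its last sentence is Theorem~7.9 of~\cite{JXXH}.

\begin{theorem}\label{thm:main}
Let $\St$ be $(\alpha,\beta)$-Occam on the term spaces of $\mathcal F_C$. Then
\PG is $\big(1+\frac{2\alpha}{1-\beta},\eta\big)$-Occam on $\mathcal F_C$ for
every $0<\eta<1$. In particular, if $\beta<\frac18$, then \PG is
$(8(\alpha'+1),8\beta')$-Occam on $\mathcal F_C$ for all $\alpha'>\alpha$ and
$\beta<\beta'<\frac18$.
\end{theorem}

\section{Conclusion}

\PG limits the size of what it may return in each round, so its Occam property
depends only on how soon its searches succeed. A heavy leaf of the target
settles this for both searches: its term guides the term solver, and its path,
with one equality test, guides the unifier. This proves the theorem of Ji et
al.\ for their own algorithm, with smaller exponents and without the
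restriction $\beta<1/8$. We do not claim that the new exponents are optimal.

\appendix

\section{Appendix: Conventions}\label{app:conv}

This appendix compares our statement of the setting with that of~\cite{JXXH}.
The proofs do not depend on it.

\smallskip
\noindent\textbf{The pseudo-code.}
We write $\Ln$ where~\cite{JXXH} writes $\ln$. The two differ only for a single
example, where the printed term solver would have no admissible budget. We take
the table of visited states to be local to a top-level call, since otherwise
each state $(T,k_0)$ would be explored with only one sample size. We also
correct evident misprints: Algorithm~1 passes $s$ to $\Search$, line~4 of
Algorithm~2 adds to the examples of line~3, and $\top$ in Algorithm~4 means
failure. Our proofs allow any order of pairs, candidates and literals, and any
way of breaking ties.

\smallskip
\noindent\textbf{The size of equality tests.}
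Definition~5.4 of~\cite{JXXH} asks only that an equality test exist. The proofs
of its Theorem~5.7 and Lemma~7.2 go on to treat the size of the test as linear
in the sizes of the two terms. Some such bound has to be part of the statement.

\begin{example}
Take the nine inputs $(x,y)\in\{1,2,3\}^2$ and three terms $t_1,t_2,t_3$ of
equal size, where $t_j$ returns $0$ if $j\in\{x,y\}$ and $1$ otherwise. Every
solver for these terms is $(1,0)$-Occam. The conditions are $e_j$, meaning
$x=y=j$, with one rule; $b_j$, meaning $x=j$, with two rules; and the equality
tests, each derived through a chain of $M\ge2$ rules. The target uses $b_1$ and
$b_2$ to select $t_x$. It always returns $0$ and has size $O(\log M)$.

On the task of all nine inputs, $\Tp$ must return all three terms, by symmetry
in the order $t_1,t_2,t_3$. For $\varphi_1$, the only positive input is
$(1,1)$, and the greedy step yields $\varphi_1=e_1$. Then $\varphi_2$ must be
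true on $(1,2)$ and false on $(1,3)$. No $e_j$ or $b_j$ separates these inputs,
so the output contains an equality test and has size at least $M$. Hence \PG is
not an Occam solver on this family of domains.
\end{example}

\section{Appendix: Proofs}\label{app:proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:search} (the search)}]
The generator is called at most once per state, so we may draw its answers for
all states independently in advance. They define a finite directed graph on the
states, and $\Search$ is a depth-first search of this graph. It therefore
succeeds whenever a state with no examples is reachable.

Walk from $(E_0,K)$, always taking a candidate that covers at least a $1/\rho$
fraction of the remaining examples. If examples remain after $j$ steps, then
$1\le ne^{-j/\rho}$, so the budget $K-j$ is still at least $\rho$. The current
state is new to the walk, so, given the past, the next step is unavailable with
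probability at most $\delta$. Each step removes an example, so at most $n$
steps are needed.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:term} (the terms)}]
By Definition~\ref{def:occam}, there is a constant $A$ such that, on any $r$
examples covered by one term of size at most $\sigma$, $\St$ returns with
probability at least $\frac12$ a fitting term of size at most
$b:=A\sigma^\alpha r^\beta$.

For a constant $C$, put $r:=\lceil c(C\sigma\lambda)^a\rceil$, let $s$ be the
first round with $r\le cs^a$, and put $K:=\lfloor cs\Ln n\rfloor$. Then
$C\sigma\lambda\le s=O(\sigma\lambda)$, and the pair $(K,r)$ is tried in round
$s$ unless $\Tp$ has already stopped. Choose $C$ so large that
\[
r\ge\max(3,\lambda),\qquad K\ge4\sigma(1+\Ln n),\qquad
b\le\min(r,\;cs^\alpha r^\beta).
\]
The last inequality can be met because
$r^{1-\beta}\ge c^{1-\beta}(C\sigma\lambda)^\alpha$ and
$cs^\alpha\ge c(C\sigma\lambda)^\alpha$ both exceed $A\sigma^\alpha$ for large
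$C$.

Consider one trial at a state $(E,k)$ with $E\ne\emptyset$ and $k\ge4\sigma$,
and let $v$ be a heavy leaf for $E$. With probability at least $\sigma^{-r}$,
the whole sample lies in $E_v$ and so is covered by $t_v$. Hence, with
probability at least $\frac12\sigma^{-r}$, the trial finds a fitting term of
size at most $b$. There are fewer than $2^{r+1}$ terms of size at most $b$, and
one that covers fewer than $|E|/(4\sigma)$ examples of $E$ fits the sample with
probability at most $(4\sigma)^{-r}$. So with probability at least
\[
\tfrac12\sigma^{-r}-2^{r+1}(4\sigma)^{-r}\ \ge\ \tfrac14\sigma^{-r}\ \ge\ k^{-r},
\]
the trial finds a term of size at most $b$ that covers at least $|E|/(4\sigma)$
examples of $E$. Such a term is kept. All $rk^r$ trials miss with probability
at most $e^{-r}\le\epsilon/n$.

By Lemma~\ref{lem:search} with $\rho=4\sigma$, $\Tp$ stops by round $s$ with
probability at least $1-\epsilon$. Whichever call then succeeds, it returns at
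most $cs\Ln n=O(\sigma\lambda^2)$ terms, each of size at most
$cs^\alpha(cs^a)^\beta=O(s^a)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cond} (the conditions)}]
Each clause $g_v$ of~\eqref{eq:guard} is true on $\Pos_v$ and false on $\Neg$.
Its literals have total size at most $W:=2\sigma+\size(p)$: the path and $t_v$
cost at most $\sigma$ if we charge each negation to its \texttt{if}, and the
equality sign costs at most $\sigma$. Let $s$ be the first round with
\[
s\ge W,\qquad c_0s\ge5W,\qquad K:=\lfloor c_0s\rfloor\ge\sigma(1+\Ln n).
\]
Then $s=O(\sigma\lambda+\size(p))$, and the pair $(K,s)$ is tried in round $s$
unless $\mathcal C$ has already stopped. In that call, consider a state $(E,k)$
with $E\ne\emptyset$ and $k\ge\sigma$, and let $v$ be a heavy leaf for $E$. We
follow the three steps of the generator to find a candidate covering $E_v$.

\emph{Collect.} The pool always has a clause $d$ that covers $E_v$ and contains
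the literals of $g_v$ processed so far. Initially $d$ is empty. When $l\in g_v$
is processed, $d\cup\{l\}$ covers $E_v$ and is added, since $|E_v|\ge|E|/k$.
When $d$ is deleted, a superset covering $E_v$ takes its place. As $s\ge W$,
all literals of $g_v$ are processed. So in the end $d\supseteq g_v$, and $d$ is
false on $\Neg$.

\emph{Simplify.} Every subset of $d$ still covers $E_v$. At each greedy step,
every example of $R$ falsifies a literal of $g_v$, so some literal of $g_v$
removes at least $|R|/W$ examples per unit of size. The chosen literal, of size
$w$ say, thus removes at least a $w/W$ fraction of $R$. Hence $w\le W$, and
$|R|$ is multiplied by at most $e^{-w/W}$. Put $L:=\Ln(|E|+|\Neg|)$. Since $R$
is nonempty before the last choice, the earlier choices have total size at most
$WL$. All choices together have size at most $W(L+1)$.

\emph{Filter.} With its connectives, the simplified clause has size at most
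$2W(L+1)\le5WL\le c_0sL$, as $L\ge\ln2$. So it is proposed.

By Lemma~\ref{lem:search} with $\rho=\sigma$ and $\delta=0$, $\mathcal C$ stops
by round $s$. It returns at most $c_0s$ clauses, each of size at most
$c_0s\Ln n$, so their disjunction has size $O(s^2\lambda)$. The clauses
together cover $\Pos$, and each is false on $\Neg$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Lemma~\ref{lem:term} holds for every $\epsilon$, and Lemma~\ref{lem:cond}
applies to each call of $\mathcal C$ with $p=p_i$. So \PG halts with
probability one. Its output covers $T$: by induction, an example arriving at
the $i$th branch is covered by one of $p_i,\dots,p_m$. If $\varphi_i$ is true
on it, it is not in $\Neg$, so $p_i$ covers it. Otherwise it is not in $\Pos$,
so a later term covers it.

By the same two lemmas, with probability at least $1-\epsilon$ the output has
$O(\sigma\lambda^2)$ branches, each of size $O((\sigma\lambda)^{2a}\lambda)$.
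Since $\lambda\le(1+\log_2n)\ln(1/\epsilon)$, its size is then
\[
O\big(\sigma^{1+2a}\lambda^{3+2a}\big)\ \le\
\kappa_\eta\,\sigma^{1+2a}\,n^{\eta}\,\ln^{3+2a}(1/\epsilon)
\]
for every $0<\eta<1$ and a suitable constant $\kappa_\eta$. This is the first
claim. For the second, take $\eta=8\beta'$ and note that $\beta<\frac18$ gives
$1+2a<1+\frac{16}{7}\alpha<8(\alpha'+1)$.
\end{proof}

\end{document}
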